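\documentclass[letterpaper]{article}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CoS}{\mathit{CoS}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newtheorem{theorem}{Theorem}[section]

\title{Stabilizing Cooperative Games by Counting Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balcan, Procaccia and Zick showed that polynomially many random coalitions of any cooperative game suffice to find payoffs that are likely to be stable, with a subsidy of at most the cost of stability. We give a short proof that uses no learning theory. The game fixes in advance $2^{O(n^2)}$ points at which the sampled linear program can have a vertex, and one union bound over these points proves the theorem. The same kind of count shows that threshold task games and induced subgraph games are efficiently learnable.
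\end{abstract}

\section{Introduction}
In a cooperative game, each coalition $S$ of the players $N=\{1,\dots,n\}$ can earn an amount $v(S)$ by itself. Payoffs are stable when no coalition receives less than it could earn. Think of a manager who must set bonuses knowing only the results of the teams that have worked together so far. She cannot check all $2^n$ teams, but she can hope to satisfy the next one that forms.

\citet[Theorem 3.1]{bpz} show that the natural approach works: take the cheapest payoff vector that satisfies the observed coalitions. Bounding its cost is easy. The substance of the theorem is that this vector, although it was fitted to the sample, also satisfies most future coalitions. Payoff vectors form a continuum, and so this step has been handled with the Vapnik--Chervonenkis (VC) theory of infinite hypothesis classes.

However, we may ask the linear programming solver for a vertex. A vertex is determined by $n$ tight constraints, and the game has only $2^n$ constraints to offer. The algorithm does not know the resulting list of points, but only the analysis needs it.

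\subsection{Our Contribution}
Section~\ref{sec:stable} turns this observation into a complete proof of the stability theorem. It covers arbitrary games and distributions, with the exact bound on the total payment, polynomial running time, and logarithmic dependence on the confidence parameter. The only result it quotes is that a linear program can be solved at a vertex.

The usual proof rests on three further results: the VC dimension of halfspaces, the Sauer--Shelah lemma, and symmetrization with a second sample. We use none of them, and no concentration inequality. Our count gives a sample size of $(2n^2+\ln\frac1\delta)/\eps$, which is polynomial, as the theorem requires. A separate remark shows that the same algorithm also meets the nearly linear bound that VC theory provides.

Section~\ref{sec:classes}, on which the stability theorem does not depend, shortens the proofs of \citet{bpz} for network flow games, threshold task games and induced subgraph games.

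\subsection{Related Work}
The proof of \citet{bpz}, for whose basic ideas they thank Amit Daniely, ends by invoking the fact that consistent algorithms learn linear functions. We keep their linear program and their cost comparison, and replace this last step. \citet{bsv} independently prove the theorem for games with a nonempty core, by an explicit VC argument. \citet{jz} derive it from a generalized dimension, and \citet{yp} extend the VC argument to the least core. \citet{hpt} treat the least core by drawing fresh samples at each step of the ellipsoid method, at the price of an additive error.

Sampled constraints are also studied for general convex programs, through VC theory \citep{dfvr}, sample compression \citep{lw,bhmz} and the scenario approach \citep{cg}. The last two describe the solution by a few of the samples. Their candidate solutions are therefore random, and one must condition on part of the sample to analyze them. The sharpest bounds also need a consistent rule for breaking ties. Our candidates are fixed before any sampling, and their number does not depend on the sample size.

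The tools we use are old. The union bound is the Occam's razor argument of \citet{behw}, which \citet{la} apply to sampled programs with a finite feasible region. Passing to a vertex is a classical device in threshold logic \citep{muroga}. The closest earlier argument we know is in online packing, where \citet[Lemma 8]{fhkms}, building on \citet{dh}, take a union bound over the possible vertices of a sampled dual program. A finite class that depends on the unknown target even appears in \citet[Theorem 4.3]{bpz}, for flows along paths. Our contribution is to notice that these ideas suffice for the stability theorem.

\section{Preliminaries}
\subsection{Cooperative Games}
A \emph{game} $\G=\langle N,v\rangle$ has a characteristic function $v:2^N\to\R$ with $v(\emptyset)=0$. For $\vec x\in\R^n$ write $x(S)=\sum_{i\in S}x_i$. A coalition $S$ \emph{blocks} $\vec x$ if $x(S)<v(S)$. The \emph{core} consists of the unblocked vectors with $x(N)=v(N)$. The \emph{cost of stability} $\CoS(\G)$ is the least $\Delta\ge0$ for which some unblocked vector has total $v(N)+\Delta$ \citep{cos}. It is zero exactly when the core is nonempty.

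\subsection{Linear Programs}
Consider a linear program in $d$ variables with constraints $A\vec x\ge\vec a$. Call a feasible point \emph{basic} if it is the unique solution of $d$ equations, each of which is either a constraint written with equality or has the form $x_i=0$. Vertices are basic. The equations $x_i=0$ are allowed because a feasible region that contains a line has no vertices.

We use the following textbook fact \citep{schrijver}: \emph{a feasible linear program with a finite optimum has a basic optimal solution, and for rational data one can be found in polynomial time.} This is the usual statement about optimal vertices, applied after setting to zero the variables outside a column basis of $A$. Doing so removes all lines from the region. It preserves the optimum, because a bounded objective depends only on $A\vec x$.

\section{PAC Stability}\label{sec:stable}
Let $\D$ be an unknown distribution on coalitions. A vector is \emph{$\eps$-probably stable} if $S\sim\D$ blocks it with probability at most $\eps$. The algorithm receives pairs $(S_j,v(S_j))$ for $j=1,\dots,m$, where the $S_j$ are drawn independently from $\D$.

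Let $b$ be any known number with $b\le v(N)$. For nonnegative games, as in the learning model of \citet{bpz}, take $b=0$, so that the samples are the only input. For games with negative values some such bound is necessary, as we show below. The algorithm returns any basic optimal solution $\vec x^*$ of
\begin{align}
\min\quad & x(N) \label{lp}\\
\text{s.t.}\quad & x(S_j)\ge v(S_j) \qquad (j=1,\dots,m),\notag\\
& x(N)\ge b.\notag
\end{align}

\begin{theorem}[Balcan, Procaccia and Zick]\label{thm:main}
For every game $\G$, the algorithm runs in polynomial time and its output satisfies
\[
x^*(N)\le v(N)+\CoS(\G).
\]
In particular, $x^*(N)\le v(N)$ if the core is nonempty. For every $\D$ and all $\eps,\delta\in(0,1)$, if $m\ge\frac1\eps\left(2n^2+\ln\frac1\delta\right)$, then $\vec x^*$ is $\eps$-probably stable with probability at least $1-\delta$.\footnote{The original statement prints the payment bound as $x^*(N)\le\CoS(\G)$. Its proof and its conclusion for nonempty cores show that the total $v(N)+\CoS(\G)$ is meant.}
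\end{theorem}

\begin{proof}
Some unblocked vector has total $v(N)+\CoS(\G)$, and it is feasible for~\eqref{lp}. The objective is bounded below by $b$. Hence $\vec x^*$ exists, is found in polynomial time, and obeys the payment bound.

Before drawing the sample, consider the equations
\[
x(S)=v(S)\quad(\emptyset\ne S\subseteq N),\qquad x_i=0\quad(i\in N),\qquad x(N)=b.
\]
Call a point a \emph{candidate} if it is the unique solution of $n$ of them. There are $2^n+n\le4^n$ equations, so there are at most $4^{n^2}$ candidates. Whatever the sample, $\vec x^*$ is a candidate that no $S_j$ blocks.

A fixed candidate that is not $\eps$-probably stable is blocked by none of $S_1,\dots,S_m$ with probability at most $(1-\eps)^m$. By the union bound, $\vec x^*$ fails to be $\eps$-probably stable with probability at most
\[
4^{n^2}(1-\eps)^m\le e^{2n^2-\eps m}\le\delta.\qedhere
\]
\end{proof}

The proof is now complete. We add three remarks on the statement.

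\paragraph{The lower bound $b$.}
The program of \citet{bpz} is~\eqref{lp} without its last constraint. It can be unbounded, for instance when some player appears in no sample. Whenever it is bounded, its basic optimal solutions are candidates too, and $b$ is not needed.

For games with negative values, no algorithm can meet the payment bound from samples alone. Let $n=2$, $v(\{1\})=0$ and $v(\{2\})=v(N)=-K$, and let $\D$ always return $\{1\}$. The core contains $(0,-K)$, so the output must have total at most $-K$. But $K$ can be arbitrarily large, and the samples do not depend on it.

\paragraph{Imputations.}
If $v(N)$ and the values $v(\{i\})$ are known, take $b=v(N)$ and add the constraints $x_i\ge v(\{i\})$. Unblocked vectors satisfy them, and their equations are already on our list, so the proof is unchanged. The output is then individually rational, and it pays exactly $v(N)$ when the core is nonempty. For the same reasons, one may require $\vec x\ge\vec 0$ in any nonnegative game.

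\paragraph{Dependence on $n$.}
The same algorithm attains the VC bound of $O((n\log\frac2\eps+\log\frac1\delta)/\eps)$ samples. To see this, name the equations by their positions in the sample, following \citet{lw}. The output is determined by $n$ of $m+n+1$ equations. Fix a choice of $n$ of them, and condition on the samples it involves. If it determines a point that is not $\eps$-probably stable, the remaining samples all fail to block that point with probability at most $(1-\eps)^{m-n}$. Since $\binom{L}{n}t^n\le(1+t)^L\le e^{tL}$ for $t>0$, taking $t=\eps/2$ bounds the failure probability by
\[
\binom{m+n+1}{n}(1-\eps)^{m-n}\le\Bigl(\frac2\eps\Bigr)^{n}e^{-\eps(m-3n-1)/2}.
\]
This is at most $\delta$ once $m\ge3n+1+\frac2\eps\left(n\ln\frac2\eps+\ln\frac1\delta\right)$.

\section{PAC Learnability of Three Classes of Games}\label{sec:classes}
A class of games is \emph{efficiently PAC learnable} if a polynomial-time algorithm, given polynomially many samples of any $v$ in the class under any $\D$, returns a game $v^*$ in the class such that $\Pr_{S\sim\D}[v^*(S)\ne v(S)]<\eps$ with probability at least $1-\delta$.

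The last step of our proof applies here as well. Suppose that the \emph{agreement family} $\{S:v^*(S)=v(S)\}$ always contains the sample, and is always one of at most $M$ families determined by $v$. A fixed family of probability at most $1-\eps$ contains the sample with probability at most $e^{-\eps m}$. So it suffices to take
\begin{equation}\label{eq:count}
m\ge\frac1\eps\left(\ln M+\ln\frac1\delta\right).
\end{equation}
The three theorems below are due to \citet[Section 4]{bpz}.

\subsection{Network Flow Games}
The players are the edges of a given directed network with unknown nonnegative capacities, and $v(S)$ is the maximum $s$--$t$ flow that uses only edges of $S$. The original proof of learnability from paths is already a count of the above kind. The original hardness proof for general distributions passes through CNF formulas and min-sum functions. Both can be skipped by applying the coloring reduction of \citet{pv} directly to the layered network of \citet{bpz}.

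\begin{theorem}
If network flow games are efficiently PAC learnable, then $\mathit{NP}=\mathit{RP}$.
\end{theorem}
\begin{proof}
Given a graph $H$, build a network on nodes $1,2,3,4$, with $s=1$ and $t=4$. It has an edge $e_{a,c}$ from $c$ to $c+1$ for every vertex $a$ of $H$ and every $c\in\{1,2,3\}$. For a set $X$ of vertices of $H$, let $E_X$ consist of all $e_{a,c}$ with $a\in X$. Under capacities $w$, its value is $\min_c\sum_{a\in X}w(e_{a,c})$. Label $E_X$ with $0$ when $X$ is a single vertex, and with $1$ when $X$ is an edge of $H$.

A proper $3$-coloring gives capacities that match these labels: set $w(e_{a,c})=0$ if $a$ has color $c$, and $w(e_{a,c})=1$ otherwise. Conversely, matching capacities give each vertex $a$ a color $c$ with $w(e_{a,c})=0$, and adjacent vertices cannot share such a color.

Run the learner, up to its time bound, on the uniform distribution over the $L$ labeled coalitions, with $\eps=1/(L+1)$ and $\delta=1/2$. Accept if its output matches every label. This is an $\mathit{RP}$ algorithm for $3$-colorability.
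\end{proof}

\subsection{Threshold Task Games}
Players have nonnegative integer weights $w_i$, and there are at most $k$ tasks, each with a positive threshold and a positive value. A coalition $S$ earns the largest value of a task whose threshold is at most $w(S)$, or $0$ if there is no such task. The original proof has one lemma bounding a pseudo-dimension and another handling unobserved task values. A single count replaces both.

\begin{theorem}
Threshold task games with at most $k$ tasks are efficiently PAC learnable.
\end{theorem}
\begin{proof}
Let $Q$ be the set of positive values in the sample, and put $S_0=\emptyset$. Find a basic solution of the following system in the variables $u_1,\dots,u_n\ge0$ and $(r_\alpha)_{\alpha\in Q}$. For $0\le j\le m$ and $\alpha\in Q$, require
\[
u(S_j)\ge r_\alpha\ \text{ if } v(S_j)\ge\alpha,\qquad u(S_j)\le r_\alpha-1\ \text{ if } v(S_j)<\alpha.
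\]
Since $v(S)$ is a nondecreasing function of the integer $w(S)$, the system is satisfied by $\vec u=\vec w$ and $r_\alpha=\min\{w(S):v(S)\ge\alpha\}$. Return the game with weights $\vec u$ and a task of threshold $r_\alpha$ and value $\alpha$ for each $\alpha\in Q$, after scaling weights and thresholds to integers. It agrees with $v$ on the sample.

For a fixed $v$ there are at most $2^k$ sets $Q$. Given $Q$, a basic solution is determined by at most $n+k$ equations from a fixed list, which has one equation for each pair $(S,\alpha)$ and one for each variable. The list has length at most $k2^n+n+k\le k2^{n+1}$. Thus~\eqref{eq:count} applies with $M=2^k(k2^{n+1})^{n+k}$, and $\ln M=O((n+k)(n+\log k))$.
\end{proof}

\subsection{Induced Subgraph Games}
Let $d=\binom n2$, and let $\chi_S\in\{0,1\}^d$ indicate the pairs of players contained in $S$. An induced subgraph game has the form $v(S)=\vec w\cdot\chi_S$ with $\vec w\in\Z^d$.

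\begin{theorem}
Induced subgraph games are efficiently PAC learnable, from $O((n^3+\log\frac1\delta)/\eps)$ samples.
\end{theorem}
\begin{proof}
Return any $\vec u\in\Z^d$ with $\vec u\cdot\chi_{S_j}=v(S_j)$ for all $j$. The vector $\vec w$ is one solution, and linear equations can be solved over the integers in polynomial time \citep[Chapter 5]{schrijver}. The agreement family is $\{S:(\vec u-\vec w)\cdot\chi_S=0\}$. It contains every coalition whose vector lies in the span of its members' vectors. It is therefore determined by a list of $d$ members, possibly repeated, whose vectors generate that span. Thus~\eqref{eq:count} applies with $M=2^{nd}$.
\end{proof}

\section{Discussion}
The proof of Theorem~\ref{thm:main} uses only that there are $n$ payoffs and $2^n$ possible constraints. The size and precision of the coalition values play no part in the count.

The heavier methods do give more than the theorem asks. VC theory covers every vector consistent with the sample, whereas our count concerns basic solutions. With consistent tie-breaking, the results of \citet{cg} and \citet{bhmz} remove the factor $\log\frac2\eps$ from the nearly linear bound. Neither refinement is needed to show that every cooperative game can be PAC stabilized.

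\end{document}
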